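# Unbiased testing against sparse alternatives: two residual degrees of freedom suffice for almost every design

Claude

*Autonomous unpublished manuscript*

## Abstract

In a normal linear model with unknown variance, the global null hypothesis has no non-trivial unbiased test once the $p$ covariates span the space of the $n$ observations. We ask whether unbiasedness can be recovered against alternatives with at most $k$ non-zero coefficients, and how much local power this costs. For almost every design matrix we show that a strictly unbiased test exists whenever $k\le n-2$, however large $p$ is. The proof constructs a harmonic polynomial that is positive on a generic finite union of subspaces of codimension at least two. For designs with independent standard normal entries and $p\ge n$ we then find a transition, with probability tending to one. If $pk\log p=o(n^2)$, the locally most powerful test of Goeman, van de Geer and van Houwelingen is itself unbiased against these alternatives. If $pk/n^2\to\infty$, every such unbiased test has a power function with slope zero in all directions. When $p$ grows polynomially and $k\le n^{1-\epsilon}$, an unbiased test can nevertheless detect all $k$-sparse alternatives whose non-centrality exceeds a constant times $k\log p$.

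## 1 Introduction

Goeman et al. (2006) proposed to test $\beta=0$ in the model $y\sim N(X\beta,\sigma^2I)$ with the score statistic
$$S=\frac{y'XX'y}{y'y}.$$
This test remains available when the F-test has run out of degrees of freedom, and it is derived from the requirement that the power function have the largest average slope at the null. They also observed that it is biased: there are alternatives under which it rejects less often than under the null. They explained this as a trade of power between directions, and argued that the test still does well on average against sparse alternatives.

An average gives no guarantee for any particular covariate. This paper asks when local optimality is compatible with power above the level against *every* sparse alternative, and what can still be achieved when it is not.

The first issue is whether any test has this property. If we knew which $k$ coefficients might be non-zero, the F-test would serve, with $n-k$ residual degrees of freedom. We shall show that, for almost every design, a single test is strictly unbiased for all $\binom pk$ submodels at once as soon as each has two residual degrees of freedom. There is no restriction on $p$, and the coefficients need not be identifiable. With no residual degrees of freedom this is impossible. The case of exactly one is left open.

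The second issue is the price, which we study for designs with independent normal entries and $p\ge n$. Up to a logarithmic factor, there is a transition at $pk=n^2$. Below it the score test is already unbiased. Above it an unbiased test cannot keep any fraction of the optimal slope. For $p=n^{\gamma+o(1)}$, with $\gamma>1$ not an even integer, and $k=n^{o(1)}$, we find exactly how flat the power function has to be.

Earlier work on sparse alternatives has concentrated on detection boundaries (Ingster et al., 2010; Arias-Castro et al., 2011; Verzelen, 2012). These results leave open whether the power stays above the level for signals below the boundary. The closest existence theory that we know is that of McCormack (2025), who characterizes unbiased tests in multinomial models by separating polynomials. Jung et al. (2011) study unbiased estimation of sparse normal means. Enlarging a rejection region until it is unbiased is an idea used by Brown et al. (1997) for bioequivalence. Related work in analysis and geometry is cited where it is needed.

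## 2 Unbiased tests and harmonic polynomials

Let $X$ be a fixed $n\times p$ matrix, let $\sigma>0$ be unknown, and fix a level $0<\alpha<1$. We write $w(\mu,\sigma)$ for the power of a test when $\mathrm Ey=\mu$. An alternative is written $\mu=\sigma t\theta$, where $t>0$ and $\theta$ lies on the unit sphere $\mathbb S$ of $\mathbb R^n$, so that $t^2$ is the non-centrality. The uniform distribution on $\mathbb S$ is $\nu$.

For $J\subset\{1,\dots,p\}$, let $X_J$ consist of the corresponding columns and let $V_J$ be their span. The means of the $k$-sparse alternatives make up the set
$$C_k=\bigcup_{|J|=k}V_J .$$
More generally, a *cone* will mean a closed set $C\ne\{0\}$ that is a union of lines through the origin. A test is *unbiased against* $C$ if
$$w(0,\sigma)\le\alpha\le w(\mu,\sigma)\qquad\text{for all }\sigma>0\text{ and }\mu\in C\setminus\{0\}.$$
It is *strictly unbiased* if the second inequality is always strict. By continuity, an unbiased test has $w(0,\sigma)=\alpha$. Its power therefore has an expansion
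$$w(\mu,\sigma)=\alpha+\sum_{j\ge1}w_j(\mu,\sigma),\tag{1}$$
in which $w_j$ is a homogeneous polynomial of degree $j$ in $\mu$.

We call a real homogeneous polynomial $Y$ with $\Delta Y=0$ a *harmonic*. Harmonics enter because the size must be the same for every $\sigma$.

**Lemma 1 (Leading term)** *Suppose that a test is unbiased against a cone $C$ and that $w_1,\dots,w_{j-1}$ vanish for all $\mu$ and $\sigma$. Then, for each $\sigma$, the polynomial $w_j(\cdot,\sigma)$ is a harmonic that is non-negative on $C$.*

All proofs are in Section 8. A harmonic of positive degree has mean zero on $\mathbb S$, so it cannot be non-negative everywhere unless it is zero. If $X$ has rank $n$ and $k\ge n$, Lemma 1 therefore gives the familiar fact that every unbiased test has constant power $\alpha$.

In the other direction, one positive harmonic is enough to repair any sufficiently small rejection region. We identify a set $A\subset\mathbb S$ with the test that rejects when $y/\|y\|\in A$, and call it symmetric if $A=-A$.

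**Lemma 2 (Enlarging a rejection region)** *Let $Y$ be a harmonic of even degree $\ell\ge2$, with $|Y|\le1$ on $\mathbb S$ and $Y\ge\eta>0$ on $C\cap\mathbb S$. Put*
$$c=\frac{\eta\,\min(\alpha,1-\alpha)}{4(n+2\ell)^{\ell/2}} .$$
*Let $T\subset\mathbb S$ be a symmetric Borel set that contains a neighbourhood of $C\cap\mathbb S$ and has $\nu(T)\le cn^{-\ell}$. Then there is a symmetric set $A\supset T$ with $\nu(A)=\alpha$ whose power satisfies*
$$w(\sigma t\theta,\sigma)\ge\alpha+c\,\mathrm P(\chi^2_\ell\le t^2)\qquad\text{for all }\theta\in C\cap\mathbb S,\ t>0.\tag{2}$$

The resulting test is not randomized, and (2) holds at every signal strength. It remains to find a positive harmonic.

## 3 Two residual degrees of freedom

We assume that
$$\det(X_J'X_K)\ne0\qquad\text{for all sets }J,K\text{ of size }k,\text{ equal or not.}\tag{3}$$
This says that each $V_J$ has dimension $k$ and contains no non-zero vector orthogonal to the whole of some $V_K$. Each determinant is a polynomial in the entries of $X$. It is not the zero polynomial, because the columns of $X_J$ and $X_K$ can be taken to be the same $k$ coordinate vectors. Hence (3) holds for Lebesgue-almost every $X$. It places no bound on the correlations between covariates.

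**Theorem 1 (Existence)** *Let $1\le k\le\min(p,n-2)$ and let $X$ satisfy (3). For every $0<\alpha<1$ there is a non-randomized test of size $\alpha$ that is strictly unbiased against $C_k$ and whose power tends to one as $t\to\infty$, uniformly over $\theta\in C_k\cap\mathbb S$.*

The difficulty is that the $V_J$ are arbitrarily many and intersect each other. A harmonic that is positive on one of them will generally oscillate on the others, so adding up one harmonic for each submodel does not work. The main step is to remove this interference exactly.

**Lemma 3 (Separation)** *Let $V,W_1,\dots,W_m$ be subspaces of $\mathbb R^n$ of dimension at most $n-2$, where $m\ge0$ and $V\cap W_j^\perp=\{0\}$ for all $j$. Let $\theta\in V$ be a unit vector that lies in no $W_j$. For every even $\ell\ge3^m-1$ there is a harmonic of degree $\ell$ that vanishes on all the $W_j$, is non-negative on $V$, and is positive at $\theta$.*

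The two residual degrees of freedom are used here. They provide a plane orthogonal to $W_j$, and rotation in that plane leaves $W_j$ fixed. Differentiating along the rotation turns any harmonic into one that vanishes on $W_j$. The rotations for different $j$ do not commute, so we need a common right multiple of these derivatives, in the sense of Ore (1931). We construct one explicitly and show that its output on $V$ can be made a squared modulus.

The harmonics of Lemma 3 are then combined, beginning where the most subspaces meet.

**Lemma 4 (A positive harmonic)** *Let $V_1,\dots,V_M$ be subspaces of $\mathbb R^n$ of dimension at most $n-2$, with $V_i\cap V_j^\perp=\{0\}$ for all $i,j$. For every even $\ell\ge3^{M-1}-1$ there is a harmonic of degree $\ell$ that is positive at every non-zero point of $V_1\cup\dots\cup V_M$.*

Sets on which harmonic polynomials vanish have been studied, for example by Vasilyev (2025). The nearest positivity problem that we know is that of Kow et al. (2023), which concerns solutions of the Helmholtz equation on Euclidean space. We have not found Lemma 4 in that literature.

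## 4 Nuisance parameters

Suppose that the mean is $Z\gamma+X\beta$, where $Z$ is a fixed matrix of rank $q$ and $\gamma$ is unknown. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the columns of $Z$. Then $U'y\sim N(U'X\beta,\sigma^2I_{n-q})$. The linear map $X\mapsto U'X$ is onto, so $U'X$ satisfies (3) for almost every $X$. Theorem 1 thus gives a strictly unbiased test for $k\le n-q-2$. The requirement is again two residual degrees of freedom in each submodel. In the remaining sections there is no $Z$.

## 5 The locally most powerful test

The local criterion of Goeman et al. (2006) is the average of $w_2(X\xi,\sigma)$ over unit vectors $\xi\in\mathbb R^p$. We call $w_2$ the slope. For the score test $\phi$ and $\sigma=1$, this average is
$$\frac1{2p}\mathrm E_0\{(\phi-\alpha)\,y'XX'y\}=\frac n{2p}\,\mathrm{cov}_0(\phi,S),$$
which is positive unless $XX'$ is a multiple of $I$. How much of it can an unbiased test keep?

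In the theorems of this section and the next, $X$ has independent standard normal entries, $n\to\infty$, $1\le k\le n\le p$, and $\alpha$ is fixed. Size and power are conditional on $X$. The phrase "with high probability" refers to the draw of $X$ and means with probability tending to one. Unbiasedness is still exact.

**Theorem 2 (Transition)** *For such designs the following statements hold with high probability.*

*(i) If $pk\log p=o(n^2)$, the score test of size $\alpha$ is strictly unbiased against $C_k$.*

*(ii) If $pk/n^2\to\infty$, every test that is unbiased against $C_k$ has $w_1\equiv w_2\equiv0$. In particular, the score test is biased against $C_k$.*

Part (ii) covers all tests, including randomized tests and tests that are not scale invariant. The slope vanishes in every direction, although unbiasedness is only required in the sparse ones. So the bias of the score test above the transition is shared by every test of size $\alpha$ with a positive average slope.

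For $k\ge2$, part (ii) comes from a deterministic fact. Here $\|\cdot\|$ is the operator norm.

**Lemma 5 (No quadratic harmonic)** *Suppose that $\|XX'-I\|\le\varepsilon\le1/10$, that every column of $X$ has squared length at most $2n/p$, and that $k\le p$ satisfies*
$$k-1>\varepsilon(24k+12\varepsilon n).\tag{4}$$
*Then the only harmonic of degree two that is non-negative on $C_k$ is zero.*

Thus, if the variances of the principal components agree up to a small relative error $\varepsilon$ and no column is unusually long, unbiasedness against a constant times $1+\varepsilon^2n$ active covariates forces the slope to zero. For $k=1$, the signs of traceless quadratic forms on the columns also appear in the theory of scalable frames (Kutyniok et al., 2013).

## 6 Power near and far from the null

Beyond the transition, an unbiased test must get its power from the higher terms of (1). The next result says which terms are available.

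**Theorem 3 (Order of contact and detection)** *Consider the designs of Section 5 and fix an even $\ell\ge2$. The following statements hold with high probability.*

*(i) If $p/n^\ell\to\infty$, every test that is unbiased against $C_k$ has $w_1\equiv\dots\equiv w_\ell\equiv0$. Along each direction in $C_k$ its power is $\alpha+O(t^{\ell+2})$ as $t\to0$.*

*(ii) Suppose that $k\log p=o(n)$ and $pk^{\ell-1}\log p=o(n^\ell)$. Then there is a non-randomized test of size $\alpha$ whose power on $C_k$ is at least $\alpha+p^{-B}\mathrm P(\chi^2_\ell\le t^2)$. Its power tends to one uniformly over the alternatives in $C_k$ with $t^2\ge Bk\log p$. The constant $B$ depends only on $\ell$.*

Take first $p=n^{\gamma+o(1)}$, where $\gamma>1$ is not an even integer, and $k=n^{o(1)}$. Let $\ell^*$ be the smallest even integer above $\gamma$. Part (ii) gives an unbiased test whose power leaves $\alpha$ at order $t^{\ell^*}$ in every sparse direction. By part (i), or by Lemma 1 if $\ell^*=2$, no unbiased test achieves a lower order in any sparse direction. The best attainable behaviour is therefore quadratic up to $p=n^2$, quartic up to $p=n^4$, and so on.

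Take next $p\le n^\gamma$ and $k\le n^{1-\epsilon}$ for fixed $\gamma$ and $\epsilon>0$. The conditions of part (ii) then hold for a large enough fixed $\ell$, so an exactly unbiased test detects non-centralities of order $k\log p$. This is the order of the detection boundary among all tests in the highly sparse regimes of Ingster et al. (2010) and Arias-Castro et al. (2011). Our test enlarges the rejection region of a best-subset F-test of the kind analysed by Verzelen (2012).

## 7 Discussion

For almost every design, not knowing the active covariates raises the number of residual degrees of freedom needed for a strictly unbiased test from one to at most two. For independent normal designs, the cost of unbiasedness appears close to the null. It is nothing when $pk\log p=o(n^2)$, and it is the entire slope when $pk/n^2\to\infty$.

We have not settled $k=n-1$, and the method cannot do so. A harmonic that vanishes on a hyperplane is odd under reflection in it. If it vanishes on two hyperplanes whose angle is an irrational multiple of $\pi$, it is invariant under all rotations about their intersection, and so it is zero. Lemma 3 therefore fails for hyperplanes. We also make no claim about designs that violate (3). The logarithmic gap in Theorem 2 remains, as does the exact order of contact beyond the transition when $k$ grows like a power of $n$.

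The tests obtained from Lemma 2 show what is possible and are not proposed for routine use. The degree in Lemma 4 is very large, so the guaranteed excess of power near the null is very small. The enlarged regions may also contain sample points that give little evidence against the null, a feature of unbiased tests criticized by Perlman and Wu (1999). Neither reservation applies to Theorem 2(i), which concerns the ordinary score test.

## 8 Proofs of the lemmas and theorems

**Proof of Lemma 1.** The power function is the convolution of a bounded function with a normal density. It is therefore entire in $\mu$ and satisfies $\partial w/\partial\sigma^2=\frac12\Delta w$. Comparing homogeneous terms gives $\Delta w_j=2\,\partial w_{j-2}/\partial\sigma^2=0$ for $j\ge2$, where $w_0=\alpha$. For $j=1$ harmonicity is automatic. For $\mu\in C$,
$$w_j(\mu,\sigma)=\lim_{s\downarrow0}s^{-j}\{w(s\mu,\sigma)-\alpha\}\ge0.\qquad\square$$

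**Proof of Lemma 2.** For even $j$, let $\nu_{j,\theta}$ be the probability measure on $\mathbb S$ with $\nu$-density proportional to $(\theta'u)^j$. Let $z\sim N(0,I)$. Expand the likelihood ratio $\exp(t\theta'z-t^2/2)$ and use the independence of $\|z\|$ and $z/\|z\|$. This shows that an even function $\psi$ of $y/\|y\|$ has power
$$\sum_{i\ge0}e^{-t^2/2}\frac{(t^2/2)^i}{i!}\int\psi\,d\nu_{2i,\theta}.\tag{5}$$
By the mean value property, $\mathrm E\{Y(z)e^{t\theta'z}\}=e^{t^2/2}t^\ell Y(\theta)$. Comparing coefficients of $t^j$ and dividing by the moments of $\|z\|$ gives
$$\int Y\,d\nu_{j,\theta}=Y(\theta)\prod_{i=0}^{\ell/2-1}\frac{j-2i}{n+j+2i}.\tag{6}$$
The product is zero for even $j<\ell$ and is at least $(n+2\ell)^{-\ell/2}$ for $j\ge\ell$.

Let $\mathcal P$ be the space of homogeneous polynomials of degree $\ell$, restricted to $\mathbb S$. It contains those of every lower even degree. Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal P$. By rotation invariance, the kernel of $\Pi$ is bounded by $\dim\mathcal P\le n^\ell$. Hence $\|\Pi(f1_T)\|_\infty\le c\|f\|_\infty$.

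Put $a=\min(\alpha,1-\alpha)$, so that $c\le a/4$. If $\|g\|_\infty\le a$, then $0\le1-\alpha-g\le1$. The map
$$g\mapsto\tfrac a2Y-\Pi\{(1-\alpha-g)1_T\}$$
is therefore a contraction of $\{g\in\mathcal P:\|g\|_\infty\le a\}$ into itself. With $g$ its fixed point, define
$$\psi=\alpha+g+(1-\alpha-g)1_T.$$
This function is even, takes values in $[0,1]$, and equals one on $T$. It satisfies $\Pi\psi=\alpha+\frac a2Y$ and $\psi\ge\alpha+\frac a2Y-c$. By (6), for $\theta\in C\cap\mathbb S$ and even $j$,
$$\int\psi\,d\nu_{j,\theta}=\alpha\quad(j<\ell),\qquad\int\psi\,d\nu_{j,\theta}\ge\alpha+c\quad(j\ge\ell).\tag{7}$$

It remains to remove the randomization. As $j\to\infty$, the measure $\nu_{j,\theta}$ concentrates at $\pm\theta$, at a rate that does not depend on $\theta$. Since $T$ contains a neighbourhood of the compact set $C\cap\mathbb S$, there is an even $j_0\ge\ell$ such that $\nu_{j,\theta}(T)\ge\alpha+c$ for all $j>j_0$ and $\theta\in C\cap\mathbb S$.

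By Lyapunov's theorem, a $[0,1]$-valued function on a finite non-atomic measure space can be replaced by an indicator without changing its integrals against finitely many integrable functions (Dvoretzky et al., 1951). Apply this on $\mathbb S\setminus T$, with antipodal points identified. We obtain a symmetric $A\supset T$ such that $1_A$ and $\psi$ have the same integrals against all even polynomials of degree at most $j_0$. Then $1_A$ satisfies (7) for every even $j$. The case $j=0$ gives $\nu(A)=\alpha$. Finally, (5) gives (2), since a Poisson variable with mean $t^2/2$ is at least $\ell/2$ with probability $\mathrm P(\chi^2_\ell\le t^2)$. $\square$

**Proof of Lemma 3.** We work with complex coefficients and take a real part at the end. Say that a polynomial has *order $r$* along a subspace if it lies in the $r$-th power of the ideal of that subspace. A first-order differential operator with polynomial coefficients lowers the order by at most one.

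*Vanishing on the $W_j$.* Let $a_j$ be the normalized projection of $\theta$ on $W_j^\perp$, and let $b_j\in W_j^\perp$ be a unit vector orthogonal to $a_j$. Then $a_j'\theta>0$ and $b_j'\theta=0$. The operator
$$L_j=(a_j'y)\,\partial_{b_j}-(b_j'y)\,\partial_{a_j}$$
generates a rotation, so it preserves degree and commutes with $\Delta$.

Put $\zeta_j=(a_j+ib_j)'y$, which vanishes on $W_j$. Every polynomial is a sum of terms $\zeta_j^{\,r}\bar\zeta_j^{\,s}f$, where $f$ depends only on the coordinates orthogonal to $a_j$ and $b_j$. Such a term is an eigenfunction of $L_j$ with eigenvalue $i(r-s)$. Let $N_j=(3^{j-1}-1)/2$, and define
$$R_j=\prod_{h=-N_j}^{N_j}(L_j-ih),\qquad D=R_1R_2\cdots R_m .$$
The operator $R_j$ removes all terms with $r+s\le N_j$ and multiplies the others by constants. Its output therefore has order $N_j+1$ along $W_j$.

Now $R_j$ has $3^{j-1}$ first-order factors, so $R_1\cdots R_{j-1}$ has $1+3+\dots+3^{j-2}=N_j$ of them. It follows that $DF$ vanishes on every $W_j$, for every polynomial $F$. In all, $D$ has $N=(3^m-1)/2$ factors.

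*The restriction to $V$.* No $b_j$ lies in $V$, by assumption. We can therefore choose a unit vector $e_1\in V^\perp$ with $b_j'e_1\ne0$ for all $j$. Choose a unit vector $e_2\in V^\perp$ orthogonal to $e_1$, and put $\zeta=(e_1+ie_2)'y$. The linear form $L_j\zeta$ takes the value $(a_j'\theta)\,b_j'(e_1+ie_2)\ne0$ at $\theta$. Hence
$$\Lambda=\prod_{j=1}^m(L_j\zeta)^{3^{j-1}}$$
is homogeneous of degree $N$, with $\Lambda(\theta)\ne0$.

Write $y=v+z$ with $v\in V$ and $z\in V^\perp$, and let $d=\dim V^\perp$. Since $\ell-2N$ is even and non-negative, $g(v)=\overline{\Lambda(v)}\,\|v\|^{\ell-2N}$ is a polynomial. Define the finite sum
$$F(y)=\zeta^N\sum_{s\ge0}c_s\|z\|^{2s}\Delta^sg(v),\qquad c_0=1,\quad c_s=-\frac{c_{s-1}}{2s(2s+2N+d-2)} .$$
The polynomial $\zeta^N$ is harmonic in $z$, so
$$\Delta(\zeta^N\|z\|^{2s})=2s(2s+2N+d-2)\,\zeta^N\|z\|^{2s-2}.$$
The sum for $\Delta F$ then telescopes to zero. Thus $F$, and with it $DF$, is harmonic and homogeneous of degree $\ell$.

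The terms of $F$ with $s\ge1$ have order $N+2$ along $V$, so they do not contribute to $DF$ on $V$. In the Leibniz expansion of $D(\zeta^Ng)$, a term survives on $V$ only if each of the $N$ factors of $D$ differentiates a different copy of $\zeta$. For $v\in V$ we therefore have
$$DF(v)=N!\,\Lambda(v)g(v)=N!\,|\Lambda(v)|^2\|v\|^{\ell-2N}.$$
The real part of $DF$ has all the required properties. $\square$

**Proof of Lemma 4.** For $u\in\mathbb S$, let $I(u)=\{i:u\in V_i\}$. The sets $E_s=\{u\in\mathbb S:|I(u)|\ge s\}$ are compact, and $E_{M+1}$ is empty.

Suppose that $|I(\theta)|=s\ge1$. Apply Lemma 3 with $V=\bigcap_{i\in I(\theta)}V_i$, taking as the $W_j$ the subspaces that do not contain $\theta$. Call the resulting harmonic $Y_\theta$. If $u\in E_s$, there are two possibilities. Either $I(u)=I(\theta)$, so that $u\in V$ and $Y_\theta(u)\ge0$, or $u$ lies in some $W_j$ and $Y_\theta(u)=0$. So $Y_\theta$ is non-negative on all of $E_s$ and positive at $\theta$.

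We use downward induction on $s$, starting with $Y=0$ on the empty set $E_{M+1}$. Suppose that $Y$ is a harmonic of degree $\ell$ that is positive on $E_{s+1}$. The set $H=\{u\in E_s:Y(u)\le0\}$ is compact, and all its points have $|I(u)|=s$. Hence finitely many $Y_\theta$ with $\theta\in H$ have a sum that is positive on $H$. Adding a large multiple of this sum to $Y$ gives a harmonic that is positive on $E_s$. The case $s=1$ is the assertion. $\square$

**Proof of Theorem 1.** By (3), Lemma 4 applies to the $V_J$ with $|J|=k$. It gives a harmonic of some even degree $\ell\ge2$ that is positive on $C_k\cap\mathbb S$, and we rescale it to have supremum norm one on $\mathbb S$. Let $P_J$ be the projection on $V_J$. For $\tau<1$, put
$$T_\tau=\Big\{u\in\mathbb S:\max_{|J|=k}\|P_Ju\|^2>\tau\Big\}.\tag{8}$$
This set is open and symmetric and contains $C_k\cap\mathbb S$. Also $\nu(T_\tau)\to0$ as $\tau\uparrow1$. For $\tau$ close to one, Lemma 2 gives a strictly unbiased region $A\supset T_\tau$. As $t\to\infty$, the distance from $y/\|y\|$ to $\theta$ tends to zero in probability, at a rate that does not depend on $\theta$. The power therefore tends to one uniformly. $\square$

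**Proof of Lemma 5.** Suppose that $Q\ne0$ is symmetric with trace zero and that $\mu'Q\mu\ge0$ on $C_k$. Scale $Q$ so that its nuclear norm, the sum of its absolute eigenvalues, is one. Put $M=X'QX$. Every $k\times k$ principal submatrix $M_J$ is positive semi-definite. In particular $M_{ii}\ge0$. Also
$$\operatorname{tr}M=\operatorname{tr}\{Q(XX'-I)\}\le\varepsilon .$$

Let $O$ be a symmetric orthogonal matrix with $\operatorname{tr}(QO)=1$, obtained from the signs of the eigenvalues of $Q$. Let $N$ be $X'OX$ with its diagonal set to zero. The matrix $X'OX$ and its diagonal part both have norm at most $1+\varepsilon$, and $M$ has nuclear norm at most $1+\varepsilon$. Writing $x_i$ for the $i$-th column of $X$, we get
$$\operatorname{tr}(MN)\ge\operatorname{tr}(QXX'OXX')-(1+\varepsilon)\operatorname{tr}M\ge1-5\varepsilon\ge\tfrac12,$$
$$\operatorname{tr}(MN^2)\le4(1+\varepsilon)^3\le6,\qquad(N^2)_{ii}\le(1+\varepsilon)\|x_i\|^2\le3n/p .$$

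Choose $J$ uniformly among the sets of size $k$, and let $q_r$ be the probability that it contains $r$ given indices. Note that (4) forces $k\ge2$. For $\lambda>0$ both $M_J$ and $(I-\lambda N_J)^2$ are positive semi-definite. Since $N$ has zero diagonal,
$$\begin{aligned}0&\le\mathrm E\operatorname{tr}\{M_J(I-\lambda N_J)^2\}\\&=q_1\operatorname{tr}M-2\lambda q_2\operatorname{tr}(MN)+\lambda^2\Big\{q_3\operatorname{tr}(MN^2)+(q_2-q_3)\sum_iM_{ii}(N^2)_{ii}\Big\}\\&\le q_1\varepsilon-\lambda q_2+\lambda^2q_2\,\frac{6k+3\varepsilon n}{p},\end{aligned}$$
where we used $q_3\le q_2k/p$. Take $\lambda=p/(12k+6\varepsilon n)$ and use $q_2/q_1\ge(k-1)/p$. This gives $\varepsilon\ge(k-1)/(24k+12\varepsilon n)$, which contradicts (4). $\square$

The last two proofs use the following bound (Davidson and Szarek, 2001). If $G$ is an $a\times b$ matrix of independent standard normal variables, with $a\ge b$, then with probability at least $1-2e^{-x^2/2}$ all its singular values lie in
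$$[\sqrt a-\sqrt b-x,\ \sqrt a+\sqrt b+x].\tag{9}$$

**Proof of Theorem 2.** *Part (i).* We first collect some properties of the design. Put $\bar\lambda=\operatorname{tr}(XX')/n$. With high probability, $\bar\lambda=p+O(\sqrt p)=p+o(n)$ and, by (9), $\|XX'-\bar\lambda I\|=O(\sqrt{np})$.

The Frobenius norm of $XX'-\bar\lambda I$ is of exact order $n\sqrt p$. The upper bound follows from the operator norm. For the lower bound, let $G$ consist of the first $\lfloor n/2\rfloor$ rows of $X$ and $H$ of the others. By (9), the singular values of $G$ exceed $\sqrt p/4$ with high probability. Given such a $G$, the squared Frobenius norm of the off-diagonal block $GH'$ is at least $p/16$ times a chi-squared variable with $\lfloor n/2\rfloor\lceil n/2\rceil$ degrees of freedom.

Let $A$ be $XX'-\bar\lambda I$ divided by its Frobenius norm. Then
$$\operatorname{tr}A=0,\qquad\operatorname{tr}A^2=1,\qquad\|A\|=O(n^{-1/2}).$$

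For a unit vector $\theta\in V_J$ we have $\theta'XX'\theta=\|X_J'\theta\|^2+\|X_{J^c}'\theta\|^2$. The first term is at least the squared smallest singular value of $X_J$. Given $X_J$, the restriction of $X_{J^c}'$ to $V_J$ is a standard normal $(p-k)\times k$ matrix. Apply (9) to both matrices with $x^2=4k\log p$, and take a union bound over the at most $p^k$ sets $J$. With high probability,
$$\theta'XX'\theta\ge n+p-O(\sqrt{pk\log p})=n+p-o(n)\qquad\text{on }C_k\cap\mathbb S.$$
So $\theta'A\theta$ is at least a positive constant times $p^{-1/2}$, and $n\,\theta'A\theta\to\infty$ uniformly. We now fix a sequence of designs with all these properties. The estimates below are uniform in $\theta\in C_k\cap\mathbb S$.

Take $\sigma=1$. The score test rejects when $y'My>0$, where $M=A-\kappa I$ and $\kappa$ is chosen to give size $\alpha$. Under the null, $y'Ay\to N(0,2)$ in distribution. Hence $n\kappa\to\sqrt2z_\alpha$, where $z_\alpha$ is the upper $\alpha$ quantile of the standard normal distribution. Write $y=s\theta+e$ with $e\perp\theta$. Then
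$$y'My=ms^2+2s\,b'e+e'M_0e,$$
where $m=\theta'M\theta$, the vector $b$ is the projection of $M\theta$ on $\theta^\perp$, and $M_0$ is the compression of $M$ to $\theta^\perp$. These satisfy
$$m>0,\quad\|b\|^2=O(1/n)=o(m),\quad\|M_0\|\to0,\quad\operatorname{tr}M_0\to-\sqrt2z_\alpha,\quad\operatorname{tr}M_0^2\to1 .$$
Under the null and under every alternative $t\theta$, the vector $e$ is standard normal on $\theta^\perp$ and independent of $s$. By symmetry of $e$, the rejection probability given $s$ is a function $g(v)$ of $v=s^2$. We show that $g-\alpha$ changes sign once.

Given $s$, the characteristic function of $y'My$ is
$$\varphi_v(\omega)=\varphi_0(\omega)\exp\{i\omega mv-2\omega^2v\,b'(I-2i\omega M_0)^{-1}b\}.$$
The quantity $b'(I-2i\omega M_0)^{-1}b$ has non-negative real part and modulus at most $\|b\|^2$. Let $\lambda_j$ be the eigenvalues of $M_0$. Once $\|M_0\|^2\le1/32$ and $\operatorname{tr}M_0^2\ge1/2$, concavity of the logarithm gives
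$$|\varphi_v(\omega)|\le\prod_j(1+4\omega^2\lambda_j^2)^{-1/4}\le(1+\omega^2/8)^{-4}.$$
We may therefore differentiate the Fourier inversion formula for $g$. With $f_v$ the conditional density of $y'My$, this yields
$$g'(v)=\frac1{2\pi}\int\varphi_v(\omega)\{m+2i\omega\,b'(I-2i\omega M_0)^{-1}b\}\,d\omega=mf_v(0)+O(\|b\|^2).$$

For $mv\le1$ we have $v\|b\|^2=o(1)$. By dominated convergence, $f_v(0)$ then differs by $o(1)$, uniformly in $v$, from the density of $N(mv-\sqrt2z_\alpha,2)$ at zero. That density is bounded away from zero on this range. So, for large $n$, the function $g$ is strictly increasing on $[0,1/m]$.

For $mv\ge1$, Chebyshev's inequality gives $\mathrm P(|2s\,b'e|>mv/2)\le16\|b\|^2/m=o(1)$. For large $n$ it follows that
$$g(v)\ge\mathrm P(e'M_0e>-\tfrac12)-o(1)>\alpha .$$

Since $\mathrm E_0g(s^2)=\alpha$, there is a $v_0$ such that $g(v)-\alpha$ has the sign of $v-v_0$. The likelihood ratio of $s^2$ is $h(v)=e^{-t^2/2}\cosh(t\sqrt v)$, which is strictly increasing. The power therefore exceeds $\alpha$ by
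$$\mathrm E_0[\{g(s^2)-\alpha\}\{h(s^2)-h(v_0)\}]>0 .$$

*Part (ii).* The case $k=1$ is Theorem 3(i) with $\ell=2$, which is proved independently below. Let $k\ge2$. Deleting columns only weakens the requirement of unbiasedness, so we may assume $p\le n^3$. Since $k\le n$, we have $p/n\to\infty$. By (9), with high probability $X/\sqrt p$ satisfies the first two conditions of Lemma 5 with $\varepsilon=3\sqrt{n/p}$. Condition (4) holds for large $n$, because $\varepsilon\to0$ and $\varepsilon^2n/k=9n^2/(pk)\to0$.

By Lemma 1, the linear form $w_1$ is non-negative at every $\pm x_i$. The columns span $\mathbb R^n$, so $w_1\equiv0$. Lemmas 1 and 5 then give $w_2\equiv0$. $\square$

**Proof of Theorem 3.** *Part (i).* We use hypercontractivity in the way that Hayakawa et al. (2023) do for random cubature. Let $Y\ne0$ be a harmonic of degree $j$, with $1\le j\le\ell$, evaluated at a standard normal vector. Then $\mathrm EY=0$ and $\mathrm EY^4\le9^j(\mathrm EY^2)^2$ (Janson, 1997, Chapter 5). The Cauchy–Schwarz and Hölder inequalities give
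$$\mathrm P(Y<0)\ge\frac{(\mathrm E|Y|)^2}{4\,\mathrm EY^2}\ge\frac{(\mathrm EY^2)^2}{4\,\mathrm EY^4}\ge\frac{9^{-\ell}}4 .$$
The harmonics of degree $j$ form a vector space of dimension at most $n^\ell$, so the sets $\{Y<0\}$ have Vapnik–Chervonenkis dimension at most $n^\ell$. Over such a class, the expected largest difference between the empirical measure of $p$ independent points and the true measure is $O(\sqrt{n^\ell/p})$ (Vershynin, 2018, Section 8.3). This tends to zero. With high probability, every non-zero harmonic of degree $1,\dots,\ell$ is therefore negative at some column of $X$.

Lemma 1 and induction now give $w_1\equiv\dots\equiv w_\ell\equiv0$. The term $w_{\ell+1}$ is odd and non-negative on $C_k$, so it vanishes there.

*Part (ii).* Constants in this part depend only on $\ell$. Let $\xi$ be one coordinate of a uniform unit vector in $\mathbb R^{n-1}$, and let
$$G(s)=\mathrm E\big(s+i\sqrt{1-s^2}\,\xi\big)^\ell$$
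be the normalized Gegenbauer polynomial. For each $u\in\mathbb S$, the function $\theta\mapsto G(u'\theta)$ is the restriction to $\mathbb S$ of a harmonic of degree $\ell$. On $[-1,1]$ we have $|G|\le1$, and so $|G'|\le\ell^2$ by Markov's inequality for polynomials. Since $\mathrm E\xi^{2r}=O(n^{-r})$, binomial expansion and Young's inequality give
$$|G(s)-s^\ell|\le\tfrac12s^\ell+B_1n^{-\ell/2}\tag{10}$$
for some constant $B_1$. Put $u_j=x_j/\|x_j\|$ and
$$Y(\theta)=\frac1p\sum_{j=1}^pG(u_j'\theta).$$
For $\theta\in V_J\cap\mathbb S$, we bound the terms inside and outside $J$ separately.

By (9) and $k\log p=o(n)$, with high probability $\sum_{j\in J}(u_j'\theta)^2\ge1/2$ for all such $J$ and $\theta$. Jensen's inequality, (10) and $k=o(n)$ then give
$$\sum_{j\in J}G(u_j'\theta)\ge\tfrac12k(2k)^{-\ell/2}-B_1kn^{-\ell/2}\ge\tfrac14k(2k)^{-\ell/2}.$$

Now condition on $X_J$ and fix $\theta\in V_J\cap\mathbb S$. The terms with $j\notin J$ are independent and have mean zero. By (10), adding $B_1n^{-\ell/2}$ makes each of them non-negative, with second moment $O(n^{-\ell})$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and the Chernoff bound give
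$$\mathrm P\Big\{\sum_{j\notin J}G(u_j'\theta)\le-x\Big\}\le\exp(-b_1x^2n^\ell/p)$$
for some constant $b_1>0$. Take a $p^{-\ell}$-net of $V_J\cap\mathbb S$ that depends only on $X_J$ and has at most $(3p^\ell)^k$ points. Moving $\theta$ to the nearest net point changes the sum by at most $\ell^2p^{1-\ell}\le\ell^2n^{-\ell/2}$. A union bound over the nets and the sets $J$ shows that, with high probability, for all $J$ and $\theta$,
$$\sum_{j\notin J}G(u_j'\theta)\ge-O\big(n^{-\ell/2}\sqrt{pk\log p}\big)=-o(k^{1-\ell/2}).$$

So $|Y|\le1$ on $\mathbb S$, and $Y$ is at least a positive constant times $p^{-\ell/2}$ on $C_k\cap\mathbb S$. For large $n$, the constant of Lemma 2 therefore satisfies $c\ge p^{-\ell-1}$ and $cn^{-\ell}\ge p^{-2\ell-1}$.

Let $r=\lceil(k+2\ell+1)\log p\rceil$ and $\tau=3(k+2r)/n$, so that $\tau\to0$ and $n\tau\to\infty$. Under $\nu$, the variable $\|P_Ju\|^2$ has a beta distribution with $r$-th moment
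$$\prod_{i=0}^{r-1}\frac{k+2i}{n+2i}\le(\tau/3)^r.$$
The set (8) thus has $\nu(T_\tau)\le p^k3^{-r}\le p^{-2\ell-1}$. Lemma 2 gives a region $A\supset T_\tau$ of size $\alpha$ with the stated lower bound on its power.

Finally, let $\theta\in V_J$, $\sigma=1$ and $t^2\ge4n\tau$. With probability tending to one uniformly, $(\theta'y)^2\ge3n\tau$ and $\|y\|^2-(\theta'y)^2\le2n$. On this event,
$$\frac{\|P_Jy\|^2}{\|y\|^2}\ge\frac{3\tau}{3\tau+2}>\tau,$$
and the test rejects. Since $n\tau=O(k\log p)$, a large enough $B$ serves for both assertions. $\square$

## References

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39.

Brown, L. D., Hwang, J. T. G. and Munk, A. (1997). An unbiased test for the bioequivalence problem. *Ann. Statist.* 25.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

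Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1.

Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *J. R. Statist. Soc. B* 68.

Hayakawa, S., Oberhauser, H. and Lyons, T. (2023). Hypercontractivity meets random convex hulls: analysis of randomized multivariate cubatures. *Proc. R. Soc. A* 479.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* 4.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jung, A., Ben-Haim, Z., Hlawatsch, F. and Eldar, Y. C. (2011). Unbiased estimation of a sparse vector in white Gaussian noise. *IEEE Trans. Inform. Theory* 57.

Kow, P.-Z., Salo, M. and Shahgholian, H. (2023). On positivity sets for Helmholtz solutions. *Vietnam J. Math.* 51.

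Kutyniok, G., Okoudjou, K. A., Philipp, F. and Tuley, E. K. (2013). Scalable frames. *Linear Algebra Appl.* 438.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

Ore, O. (1931). Linear equations in non-commutative fields. *Ann. of Math.* 32.

Perlman, M. D. and Wu, L. (1999). The emperor's new tests. *Statist. Sci.* 14.

Vasilyev, I. (2025). On the zero sets of harmonic polynomials. arXiv:2506.24116.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.* 6.
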